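# The Integrality Gap of the Shapley Value in Knapsack Budgeted Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a knapsack budgeted game, the value of a coalition is the optimum of a 0-1 knapsack problem. When the agents are small, the fractional relaxation approximates the value of every coalition. We ask whether it also approximates the Shapley value. Suppose that each agent's length is at most $\delta\le1$ times the bin size and that the total length is at most $M\ge2$ times the bin size. We show that the Shapley value is within $O(\min\{1,\sqrt\delta\log M\})\,w_{\max}$, summed over all agents, of an allocation by shadow prices that is computed by sorting. Here $w_{\max}$ is the bin size times the largest weight-to-length ratio. The bound is tight for every $\delta$ and every $M$ above an absolute constant. As $\delta\to0$, the worst-case fraction of the total value that the relaxation misallocates vanishes if and only if $\sqrt\delta\log M\to0$. With two budget constraints, a constant fraction can be misallocated for $M=2$ and arbitrarily small $\delta$.

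## 1 Introduction

The Shapley value [15] divides the profit of a group of agents according to their average marginal contributions. When the profit of a coalition is the optimum of a hard problem, it is tempting to divide the profit of a tractable relaxation instead. The usual integrality gap tells us how much this changes the total. It does not tell us how much money moves from one agent to another.

Bhagat, Kim, Muthukrishnan and Weinsberg [2] introduced knapsack budgeted games, in which each agent has a length and a weight, and a coalition is worth the largest weight it can pack into a bin. They proved that the Shapley value is NP-hard to compute. They also approximated each share additively in time exponential in the bin size, and computed the shares of a greedy variant in pseudo-polynomial time.

Their link between a game and its approximation is that an additive error of $\alpha$ in the value function moves each share by $O(\alpha)$. When agents are small, this can exceed every share. No general perturbation bound, such as the $\ell_2$ bound of [17], controls the total independently of the number of agents. For example, if $N'$ is half of the agent set $N$, then adding $\alpha\operatorname{sign}(|S\cap N'|-|S\setminus N'|)$ to a game moves a total of order $\alpha\sqrt{|N|}$. Sampling [10], combined with a knapsack approximation scheme, estimates the shares additively in randomized polynomial time, but it does not relate them to the relaxation.

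A separate literature studies the Shapley value of large games. It includes the diagonal formula for smooth non-atomic games [1], approximate core membership [16], and convergence to competitive payoffs in replicated markets [9]. Closest to our work is Neyman's theorem [11]: in weighted voting games with total weight 1 and a fixed quota in $(0,1)$, the $\ell_1$ distance between the Shapley value and the weights tends to 0 with the largest weight. See [8] for related quantitative questions. The value of a voting coalition depends on a single sum, whereas a knapsack optimum depends on the arithmetic of all the lengths in the coalition. We know of no earlier comparison of the integral and fractional Shapley values that is uniform over knapsack games with small agents.

**Our Contributions.** Suppose that every length is at most $\delta$ times the bin size and the total length is at most $M\ge2$ times the bin size. Put $\gamma=\min\{1,\sqrt\delta\log M\}$. All errors below are summed over the agents.

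- We show that a shadow price allocation, computable with $O(|N|\log|N|)$ arithmetic operations, is within $O(\gamma)\,w_{\max}$ of the Shapley value, where $w_{\max}$ is the error scale of [2]. It is also within $O(\sqrt\gamma)$ times the value of the grand coalition.
- We show that the first bound is tight once $M$ exceeds an absolute constant. Small agents alone are therefore not enough. As $\delta\to0$, the relaxation is asymptotically correct with $\exp(o(1/\sqrt\delta))$ agents, but it can misallocate a constant fraction with $\exp(O(1/\sqrt\delta))$ agents.
- We show that with two budget constraints the relaxation can misallocate a constant fraction even for $M=2$ and arbitrarily small $\delta$.

## 2 Preliminaries

For $f:2^N\to\mathbb R$, let $\nabla_if(S)=f(S)-f(S-i)$, where $S-i=S\setminus\{i\}$. This is zero if $i\notin S$. Let $E_t$ denote expectation over a random coalition $S$ that contains each agent independently with probability $t$. Owen's multilinear extension [13] gives the Shapley value $\phi$ and a differential form of efficiency:
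$$\phi_i(f)=\int_0^1E_t[\nabla_if]\,\frac{dt}t,\qquad \sum_{i\in N}E_t[\nabla_if]=t\,\frac d{dt}E_t[f].\tag{1}$$

We write $\operatorname{Id}$ for the indicator of a condition. The functions $\chi_i=(\operatorname{Id}(i\in S)-t)/\sqrt{t(1-t)}$ are orthonormal, and $E_t[\nabla_if]=\sqrt{t/(1-t)}\,E_t[f\chi_i]$. The inequalities of Bessel and Cauchy–Schwarz give a standard bound (see [12]): if $|f|\le a$ and $D\subseteq N$ has at most $K/t$ agents, then
$$\sum_{i\in D}\big|E_t[\nabla_if]\big|\le a\sqrt{K/(1-t)}.\tag{2}$$

We write $x^+=\max\{x,0\}$, and $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

## 3 Knapsack Budgeted Games with Small Agents

A *knapsack budgeted game* is given by real lengths $l_i>0$, weights $w_i\ge0$ and a bin size $l_{\rm bin}$. With $l(T)=\sum_{i\in T}l_i$ and $w(T)=\sum_{i\in T}w_i$, its value function and its *fractional relaxation* are
$$v(S)=\max\{w(T):T\subseteq S,\ l(T)\le l_{\rm bin}\},\qquad u(S)=\max\{w\cdot x:x\in[0,1]^S,\ l\cdot x\le l_{\rm bin}\}.$$
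For $0<\delta\le1$ and $M\ge2$, the game is *$(\delta,M)$-small* if $l_i\le\delta\,l_{\rm bin}$ for all $i$ and $l(N)\le M\,l_{\rm bin}$. We assume this from now on, and we put $\gamma=\min\{1,\sqrt\delta\log M\}$.

Label the agents $1,\dots,|N|$ in nonincreasing order of *density* $\rho_i=w_i/l_i$. Let $w_{\max}=l_{\rm bin}\rho_1$, as in [2] but without rounding up. Let $\xi(S)\in[0,1]^N$ be the optimum for $u(S)$ that packs $S$ greedily in this order. The whole agents of $\xi(S)$ fit in the bin, and so does its split agent alone. Hence
$$\max\{1-\delta,\tfrac12\}\,u(N)\le v(N)\le u(N)\le w_{\max}.\tag{3}$$

With $S^\lambda=\{i\in S:\rho_i>\lambda\}$, we have $u(S)=\int_0^\infty\min\{l_{\rm bin},l(S^\lambda)\}\,d\lambda$. When a fraction $t$ of every agent is present, the shadow price of length is
$$p(t)=\min\{\lambda\ge0:t\,l(N^\lambda)\le l_{\rm bin}\}.$$
The *price allocation* is the Aumann–Shapley allocation [1] of the relaxation:
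$$\psi_i=\int_0^1(w_i-l_ip(t))^+dt=l_i\int_0^{\rho_i}\!\!\int_0^1\operatorname{Id}\big(t\,l(N^\lambda)\le l_{\rm bin}\big)\,dt\,d\lambda.\tag{4}$$
Equivalently, $\psi_i=l_i\sum_{j\ge i}(\rho_j-\rho_{j+1})\min\{1,l_{\rm bin}/l(\{1,\dots,j\})\}$, where $\rho_{|N|+1}=0$. So $\psi$ takes $O(|N|)$ arithmetic operations after sorting. Note that $\sum_i\psi_i=u(N)$ and $p(1)\,l_{\rm bin}\le u(N)$.

Comparing $\psi$ with the Shapley value of the *fractional* game is easy.

**Lemma 1.** *Let $l_{\rm bin}=1$, $U\subseteq N$, $c\in\mathbb R$ and $f(S)=\min\{c,l(S\cap U)\}$. Then*
$$\int_0^1\sum_{i\in U}\Big(\frac{E_t[\nabla_if]}t-l_i\operatorname{Id}(t\,l(U)\le1)\Big)^+dt\le\sqrt\delta+|c-1|,$$
*and the integral is zero if $l(U)\le1$. Consequently, $\|\phi(u)-\psi\|_1\le2\sqrt\delta\,u(N)$.*

*Proof.* Since $0\le\nabla_if\le l_i\operatorname{Id}(i\in S)$, the integrand vanishes for $t\le t_0=1/l(U)$. If $t_0<1$, then by (1) the integral equals $f(N)-E_{t_0}[f]\le E_{t_0}[(c-l(S\cap U))^+]$. Here $l(S\cap U)$ has mean 1 and variance at most $\delta$, which gives the bound.

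Now take $c=1$ and $U=N^\lambda$, and integrate over $\lambda$. Only $\lambda<p(1)$ contributes, so $\sum_i(\phi_i(u)-\psi_i)^+\le\sqrt\delta\,u(N)$. The two vectors have the same sum. ∎

## 4 The Shapley Value and Shadow Prices

Our main result compares $\psi$ with the Shapley value of the integral game.

**Theorem 1.** *In every $(\delta,M)$-small knapsack budgeted game,*
$$\|\phi(v)-\psi\|_1\lesssim\gamma\,w_{\max}\qquad\text{and}\qquad\|\phi(v)-\psi\|_1\lesssim\sqrt\gamma\,v(N).$$

To prove Theorem 1, we pass from fractional to integral packings through a sequence of relaxations whose $k$-th step changes the value function by $O(2^{-k}\delta)$. Agents longer than this scale are controlled by (2), because few of them matter. Shorter agents may be arbitrarily numerous, but they pay nearly the same price per unit length. Their errors are then proportional to one another, and efficiency bounds the sum.

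In Sections 4.1 and 4.2 and in Appendix A, we assume that $l_{\rm bin}=1$, that $p(1)<1$, and that the densities are positive, distinct and different from 1. Section 4.3 removes these assumptions. An agent is *dense* if $\rho_i>1$ and *ordinary* otherwise. The dense agents have total length at most 1. We put
$$s_k=2^{-k}\delta,\qquad N_j=\{i:s_{j+1}<l_i\le s_j\},\qquad I_a=\{i:t\,l(\{1,\dots,i\})\le a\},$$
where $j,k\ge0$ and $t\in(0,1)$ will be clear from the context. The set $I_1$ contains all dense agents, and $|I_a\cap N_j|\le2a/(ts_j)$.

### 4.1 Intermediate Relaxations

At *level* $k$, an ordinary agent with $l_i\le s_k$ is *fluid*. For $j<k$, we partition the ordinary agents of $N_j$ into at most $2^{k-j}$ *cells* according to $\lfloor w_i/s_k\rfloor$. Each dense agent forms a cell by itself. A vector $x\in[0,1]^S$ is *admissible* if its sum over each cell is an integer. Fixing the number of items taken from each profit class is an idea also used in [3]. Define
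$$v_k(S)=\max\{w\cdot x:l\cdot x\le1\},\qquad b_k(S,c)=\max\{w\cdot x-(l\cdot x-c)^+\}\quad(c\in\mathbb R),$$
where both maxima range over admissible $x$. We call these the *level-$k$ programs*, and we take $c=1$ for the first. In the second, extra length can be bought at unit price, so $b_k(S,\cdot)$ is nondecreasing and 1-Lipschitz. Let $b(S)$ be the maximum of $w\cdot x-(l\cdot x-1)^+$ over $x\in\{0,1\}^S$.

A solution *uses* $i$ if $x_i>0$. An agent that is unused in some optimum has marginal contribution zero. The next three lemmas are proved in Appendix A.

**Lemma 2.** *Every level-$k$ program has a* basic *optimum, meaning one that is integral except possibly at one fluid agent or at two agents of one cell. A basic optimum satisfies $l\cdot x\le\max\{c,1\}+\delta$. The value function $f$ of the program satisfies $0\le\nabla_if\le s_j<2l_i$ for ordinary $i\in N_j$. Moreover, $0\le v_k-v\le s_k$ and $0\le b_k(\cdot,1)-b\le s_k$.*

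Fluid agents follow the greedy solution. The proof is an exchange argument of the kind used for proximity bounds [5, 14, 4]. What we need in addition is a single exceptional set that serves all levels.

**Lemma 3.** *For $S\subseteq N$ and $R\ge0$ there is a set $Z(S,R)\subseteq S$ of length at most $2R+22\delta$ with the following property, for every $k$. If $x$ is a basic optimum for $S$ of a level-$k$ program with $|c-1|\le R$, then $x_i=\xi_i(S)\in\{0,1\}$ for every fluid $i\in S\setminus Z(S,R)$.*

A class $N_j$ may be too large for (2) to be useful, but most of its members have close substitutes. For $k\ge j$, let $\epsilon_{jk}=2^{-(k-j)/4}\sqrt{s_j}$. Note that $\sum_j\sum_{k\ge j}\epsilon_{jk}\lesssim\sqrt\delta$.

**Lemma 4.** *For $t\in(0,1)$ and $k\ge j$ there is a set $D_{jk}\subseteq N_j$ with $|D_{jk}|\lesssim\epsilon_{jk}^2/(ts_k^2)$ such that the value function $f$ of every level-$k$ program with $c\le2$ satisfies*
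$$\sum_{i\in N_j\setminus D_{jk}}E_t[\nabla_if]\lesssim\epsilon_{jk}.$$
*For $c>2$ the same sum is $O(c)$.*

### 4.2 A Common Price for Short Agents

We now average over the bin size. Fix a Schwartz function $\kappa\ge0$ with integral 1 whose Fourier transform $\int\kappa(y)e^{-\mathrm i\zeta y}dy$ vanishes for $|\zeta|\ge1$. A normalized square of the inverse transform of an even bump function on $[-\frac12,\frac12]$ will do.

For $a\in[0,1]$, the transform of the uniform distribution on $[0,a]$ is smooth in $(a,\zeta)$ and has no zero with $|\zeta|\le1$. Dividing by it gives real functions $\kappa_a$, with $\kappa_0=\kappa$, such that
$$\kappa_a*\operatorname{Unif}[0,a]=\kappa,\qquad\int\kappa_a=1,\qquad|\kappa_a(y)|+|\partial_a\kappa_a(y)|\lesssim(1+|y|)^{-4}.\tag{5}$$
For $0\le z\le s_k$, define
$$g_k^z(S)=\int\kappa_{z/s_k}(y)\,b_k(S,1+s_ky)\,dy,\qquad\pi_k(S)=\int\kappa(y)\,\partial_cb_k(S,1+s_ky)\,dy\in[0,1],$$
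and let $g_k=g_k^0$. We have $|b_k(S,1+s_ky)-b(S)|\le s_k(1+|y|)$ and $\int\partial_a\kappa_a=0$. Therefore
$$|g_k^z-b|\lesssim s_k,\qquad|\partial_zg_k^z|\lesssim1.\tag{6}$$

The kernels are chosen so that short agents of different lengths face the same price $\pi_k$ (see Appendix A for a proof).

**Lemma 5.** *Fix $t$. Let $z_i=l_i$ for $i\in I_4$ and $z_i=0$ otherwise. There are functions $e_i\ge0$ on $2^N$ with $\sum_iE_t[e_i]\lesssim\delta$ such that, whenever $l_i\le s_k$,*
$$\nabla_ig_k^{z_i}=\xi_i\,(w_i-l_i\pi_k)+r_{ki},\qquad|r_{ki}|\le e_i.$$

The prices $\pi_k$ need not be close to $p(t)$ at a given time $t$. The next lemma shows that the resulting error is, up to a small term, the derivative of a small function. This is the role played by a corrector in homogenization [6].

**Lemma 6.** *For every $A\subseteq N$ there is a function $\Phi:2^N\to\mathbb R$ with $|\Phi|\lesssim\delta$ such that, for all $t\in(0,1)$,*
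$$\Big|\sum_{i\in A}E_t[\nabla_i(b-g_0)]-t\,\frac d{dt}E_t[\Phi]\Big|\lesssim\sqrt{\delta/(1-t)}.$$

*Proof.* Let $\sigma_i=\operatorname{Id}(i\in A)$ and $F_k=\{i:l_i\le s_{k+1}\}$. Define the following functions of $S$:
$$h_k=g_{k+1}-g_k,\qquad\alpha_k=\sum_{i\in F_k}\sigma_il_i\xi_i,\qquad\beta_k=\sum_{i\in F_k}l_i\xi_i+\sqrt{s_k}+\delta,\qquad\theta_k=\frac{\alpha_k}{\beta_k}\in[0,1].$$
Put $\Phi=\sum_k\theta_kh_k$. By (6), $|\Phi|\lesssim\delta$ and $\sum_kh_k=b-g_0$. By (1), the quantity to be bounded is
$$\sum_k\sum_iE_t\big[\nabla_i\big((\sigma_i-\theta_k)h_k\big)\big].\tag{7}$$

We first record two properties of $\theta_k$. Two ratios in $[0,1]$ satisfy $|\alpha/\beta-\alpha'/\beta'|\le(|\alpha-\alpha'|+|\beta-\beta'|)/\beta$. Removing agent $i$ changes the vector $(l_q\xi_q)_q$ by at most $2l_i\xi_i$ in $\ell_1$. Also, $0\le\alpha_k-\alpha_{k+1}\le\beta_k-\beta_{k+1}$ and $\delta\le\beta_k\le3$. Hence, for every $S$,
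$$\sum_i|\nabla_i\theta_k|\le\frac4{\sqrt{s_k}},\qquad\sum_k|\theta_k-\theta_{k+1}|\le2\sum_k\frac{\beta_k-\beta_{k+1}}{\beta_k}\le2\ln\frac3\delta.\tag{8}$$

We will use the product rule
$$\nabla_i\big((\sigma_i-\theta_k)f\big)(S)=(\sigma_i-\theta_k(S))\nabla_if(S)-f(S-i)\nabla_i\theta_k(S)\tag{9}$$
at most once for each pair $(k,i)$, always with $|f|\lesssim s_k$. By (8), its last terms total $O(\sum_k\sqrt{s_k})=O(\sqrt\delta)$, so we may discard them.

*Long agents.* Consider the terms of (7) with $i\in N_j$ and $j\le k$. For $i\in D_{jk}\cup D_{j,k+1}$, apply (2) to the two functions $(1-\theta_k)h_k$ and $\theta_kh_k$. These agents contribute $O(\epsilon_{jk}/\sqrt{1-t})$.

For the other agents of $N_j$, use (9) and $|\nabla_ih_k|\le\nabla_ig_k+\nabla_ig_{k+1}$. Integrating Lemma 4 against $\kappa$ bounds their contribution by $O(\epsilon_{jk})$, since the range $c>2$ adds only $O(s_k)$. In total, the long agents contribute $O(\sqrt{\delta/(1-t)})$.

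*Short agents.* Now let $i\in N_j$ with $j>k$, that is, $i\in F_k$. We replace $h_k$ by $h_k^{z_i}$, where $h_k^z=g_{k+1}^z-g_k^z$. By (2) and (6), this changes the sum over $N_j$ by at most
$$\int_0^{s_j}\sum_{i\in N_j\cap I_4}\Big|E_t\big[\nabla_i\big((\sigma_i-\theta_k)\,\partial_zh_k^z\big)\big]\Big|\,dz\lesssim\sqrt{s_j/(1-t)}.$$
There are $j$ levels $k<j$, and $\sum_jj\sqrt{s_j}\lesssim\sqrt\delta$, so the total change is within the claimed bound.

By definition, $\sum_{i\in F_k}(\sigma_i-\theta_k)l_i\xi_i=\theta_k(\sqrt{s_k}+\delta)$. By (9) and Lemma 5, what remains of (7) is therefore the expectation of the finite sum
$$-\sum_k\theta_k(\sqrt{s_k}+\delta)(\pi_{k+1}-\pi_k)+\sum_i\sum_{k:\,i\in F_k}(\sigma_i-\theta_k)(r_{k+1,i}-r_{ki}).$$
The terms with $\sqrt{s_k}$ total $O(\sqrt\delta)$. We sum the others by parts in $k$. By (8), they total $O\big((\delta+\sum_ie_i)\ln(3/\delta)\big)$, whose expectation is $O(\delta\ln(3/\delta))=O(\sqrt\delta)$. ∎

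Finally, we return to a bin that cannot be enlarged. A one-sided bound suffices (see Appendix A for a proof).

**Lemma 7.** *For every set $A$ of ordinary agents and every $t\in(0,1)$,*
$$\sum_{i\in A}E_t[\nabla_i(v-b)]\lesssim\sqrt{\delta/(1-t)}.$$

### 4.3 The Upper Bound

*Proof (of Theorem 1).* Both $\phi(v)$ and $\psi$ are nonnegative, so (3) settles the case $\gamma=1$. Let $\gamma<1$.

We first work under the assumptions of Sections 4.1 and 4.2. Let $A$ be the set of ordinary agents with $\phi_i(v)>\psi_i$. By (1) and (4),
$$\sum_{i\in A}(\phi_i(v)-\psi_i)=\int_0^1\sum_{i\in A}\Big(\frac{E_t[\nabla_iv]}t-(w_i-l_ip(t))^+\Big)dt.$$
For $t\le1/M$ we have $p(t)=0$, and the integrand is nonpositive. On $[1/M,1]$, Lemmas 7 and 6 let us replace $v$ by $g_0$ at a cost of at most
$$\Phi(N)-E_{1/M}[\Phi]+O(\sqrt\delta)\int_{1/M}^1\frac{dt}{t\sqrt{1-t}}\lesssim\gamma.$$
At level 0 all ordinary agents are fluid, so
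$$b_0(S,c)=\int_0^1\min\{c,l(S^\lambda)\}\,d\lambda+\sum_{i\in S}(w_i-l_i)^+.$$
The last sum does not involve ordinary agents. Apply Lemma 1 with $U=N^\lambda$ and $c=1+\delta y$, and integrate against $\kappa(y)\,dy\,d\lambda$ over $\lambda\in[0,1]$. This shows that the integral with $g_0$ in place of $v$ is at most $O(\sqrt\delta)$. Thus
$$\sum_{i\text{ ordinary}}(\phi_i(v)-\psi_i)^+\lesssim\gamma.\tag{10}$$

Now consider an arbitrary game, scaled so that $l_{\rm bin}=1$. Both sides of the claimed bounds are continuous in the weights, so we may assume that the densities are positive and distinct. Choose $\Lambda>p(1)$ different from every density, and apply (10) to the weights $w_i/\Lambda$.

The agents with $\rho_i>\Lambda$ fit in the bin together, so their total length is at most $u(N)/\Lambda$. Each satisfies $\phi_i(v)\le w_i\le\psi_i+l_ip(1)$. Hence
$$\|\phi(v)-\psi\|_1=2\sum_i(\phi_i(v)-\psi_i)^++u(N)-v(N)\lesssim\Lambda\gamma+\frac{u(N)^2}\Lambda\operatorname{Id}(\rho_1>\Lambda)+\delta\,u(N).$$
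Taking $\Lambda=2w_{\max}$ gives the first bound. Taking $\Lambda$ strictly between $u(N)/\sqrt\gamma$ and $2u(N)/\sqrt\gamma$ and using (3) gives the second. ∎

## 5 A Matching Lower Bound

Both the square root and the logarithm in $\gamma$ are necessary.

**Theorem 2.** *There are absolute constants $c_0>0$ and $M_0$ such that, for all $\delta\in(0,1]$ and $M\ge M_0$, some $(\delta,M)$-small knapsack budgeted game with integer data satisfies*
$$\|\phi(v)-\psi\|_1\ge c_0\gamma\,w_{\max}\ge c_0\gamma\,v(N)>0.$$

In our construction, the optimum typically packs a fixed number of agents and leaves some room. An agent then pays for one place in the bin, and a relative difference of order $\sqrt\delta$ in length goes unpriced. We repeat this effect at geometrically spaced times $t$.

*Proof.* Let $n$ be a sufficiently large integer, and put $k=n^2$, $q=40n$ and $l_{\rm bin}=L=kq+q/4$. Let $B\ge160$ be an integer constant, fixed below, and let $1\le K\le q/16$. For $r=1,\dots,K$, put $W_r=q-4r\ge3q/4$. Generation $r$ consists of the following agents.

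| Type | Number | Length | Weight |
|---|---|---|---|
| minus | $kB^{r-1}$ | $q-1$ | $W_r+2$ |
| plus | $kB^{r-1}$ | $q+1$ | $W_r+2$ |
| plain | $kB^r$ | $q$ | $W_r$ |

Since $W_r<2q$, the densities decrease down the table and from each generation to the next. All are below 1, so $w_{\max}<L$.

Fix $r$, and let $P$ be the set of agents denser than the plain agents of generation $r$. Then $l(P)=q|P|$ and $2kB^{r-1}\le|P|\le4kB^{r-1}$. The times $\tau=L/l(P)$ and $\tau_0=L/l(N)$ satisfy $B^{1-r}/4\le\tau\le1$ and $\tau_0\le4\tau/B$. Put $z_i=l_i-q$ and $e_i=w_i-W_r$. We have $e_i\ge\max\{0,2z_i\}$ on $P$ and $e_i\le\min\{0,2z_i\}$ outside $P$.

Call $S$ *balanced* if $|S\cap P|\le k$, $|z(S\cap P)|\le q/4$, and $S$ contains at least $k$ plain agents of generation $r$. We claim that then
$$v(S)=kW_r+e(S\cap P).\tag{11}$$
This value is attained by padding $S\cap P$ to $k$ agents with plain agents of generation $r$. Conversely, a feasible $T\subseteq S$ with $k+d$ agents has weight $(k+d)W_r+e(T)$. If $d\le0$, we use $e(T)\le e(S\cap P)$. If $d\ge1$, then $z(T)\le q/4-dq$, and so
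$$e(T)\le e(S\cap P)+2z(T)-2z(S\cap P)\le e(S\cap P)-(2d-1)q\le e(S\cap P)-dW_r.$$
This proves (11).

*The Shapley value.* Let $i$ be a plus agent of generation $r$, and let $S$ contain each other agent independently with probability $t$. For $t\in[\tau/20,19\tau/20]$, the following hold:

- $|S\cap P|$ has mean at most $0.95(k+1/4)$;
- the number of plain agents of generation $r$ in $S$ has mean at least $2k$;
- $z(S\cap P)$ has mean $-t$ and variance at most $k$, while $q/4=10\sqrt k$.

By Chebyshev's inequality, for large $n$ both $S$ and $S\cup\{i\}$ are balanced with probability at least $0.95$. Agent $i$ then contributes 2, by (11). These times add at least $1.71\tau$ to $\phi_i(v)$.

At time $t=(1-y)\tau_0$ with $0\le y\le1$, agent $i$ contributes $w_i$ unless $l(S)>L-q-1$. Here $l(S)$ has mean at most $(1-y)L$ and variance at most $(q+1)L$. The exception therefore has probability $O(1/(ny)^2)$ for $y\ge1/n$, and its probability integrates over $y\in[0,1]$ to $O(1/n)$. Since $w_i\le40n$ and all marginal contributions are nonnegative,
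$$\phi_i(v)\ge w_i\tau_0+1.71\tau-O(\tau/B).$$

*The price allocation.* The integrand $(w_i-l_ip(t))^+$ equals $w_i$ for $t\le\tau_0$ and vanishes for $t>\tau$. For an integer $m\ge0$ and $t>\max\{\tau_0,4\tau/B^{m+1}\}$, we have $p(t)\ge(W_r-4m)/q$. Indeed, if $r+m\le K$, a fraction $t$ of the plain agents of generation $r+m$ overfills the bin. Otherwise, $t>\tau_0$ gives $p(t)\ge W_K/q$. At such times the integrand is at most $2-W_r/q+5m\le5/4+5m$. Hence
$$\psi_i\le w_i\tau_0+1.25\tau+O(\tau/B).$$

The implied constants are absolute, so we can fix $B$ such that $\phi_i(v)-\psi_i\ge\tau/4\ge B^{1-r}/16$. Summing over the plus agents of all generations gives
$$\|\phi(v)-\psi\|_1\ge\frac{Kk}{16}\ge\frac K{32q}\,w_{\max}.$$
The game is $(2/k,2B^K)$-small. It remains to take $M_0=2B$, a large enough $n=\Theta(1/\sqrt\delta)$ with $2/k\le\delta$, and $K=\lfloor\min\{q/16,\log_B(M/2)\}\rfloor$. ∎

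Lemma 1 transfers Theorems 1 and 2 from $\psi$ to $\phi(u)$, up to $O(\sqrt\delta)\,v(N)$. This gives an exact threshold.

**Corollary 1.** *Along any sequence of parameters with $\delta\to0$, the supremum of $\|\phi(v)-\phi(u)\|_1/v(N)$ over nonzero $(\delta,M)$-small games tends to 0 if and only if $\sqrt\delta\log M\to0$.*

One may always take $M=\max\{2,|N|\}$, and the games of Theorem 2 have $\exp(O(1/\sqrt\delta))$ agents. This gives the statement about the number of agents in Section 1.

## 6 Multiple Budget Constraints

The model of [2] also allows vector lengths, with one budget for each coordinate. Both $v$ and $u$ are defined as before. A second budget permits a kink along the diagonal, which is a known source of instability for values of large games [7]. It also destroys the equivalence above.

**Theorem 3.** *For every $\delta>0$ there is a knapsack budgeted game with two budget constraints such that, in each coordinate, every length is at most $\delta$ times the budget and the total length is at most twice the budget, but $\|\phi(v)-\phi(u)\|_1\ge v(N)/100>0$.*

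*Proof.* We may assume $\delta\le1/100$. The budgets are $(1+\delta/2,\,1)$. There are $m$ agents of each of three types:

- type X has length $(1/m,0)$ and weight $2/m$;
- type Y has length $(0,1/m)$ and weight $2/m$;
- type Z has length $(1/m,1/m)$ and weight $1/m$.

One special agent has length $(\delta,0)$ and weight $\delta/4$. Let $x,y,z$ be the fractions of the three types present in $S$, and suppose that $y+z>1$ and $|x-y|<\delta/4$.

By the second constraint, a packing without the special agent has weight at most $2x+y+1$. This is attained by taking all present X and Y agents and a fraction $1-y$ of type Z. By the first constraint, a packing with the special agent has weight at most $x+2y+1-\delta/4$, which is smaller. So $v(S)=2x+y+1$, and in particular $v(N)=4$.

If the special agent is present, the relaxation can add a part of it that makes both constraints tight. The dual prices $(\frac14,\frac34)$ certify that this is optimal, so $u(S)=\frac74x+\frac54y+1+\delta/8$.

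Let $m\to\infty$, so that $x,y,z$ concentrate at $t$. In $v$, an X agent contributes its full weight with probability tending to 1 for $t>1/2$. The same holds for $t<1/2-\delta$, when everything fits. The X agents therefore receive at least $2-2\delta-o(1)$ in total. In $u$, no agent contributes more than its weight, so they receive at most
$$2-\frac14\int_{1/2}^1t\,dt+o(1)=2-\frac3{32}+o(1).$$
The difference exceeds $4/100$ for large $m$. ∎

## 7 Further Discussion

We have determined when the fractional relaxation of a knapsack budgeted game with small agents is guaranteed to give nearly the same shares as the game itself. Below the threshold of Corollary 1, sorting yields a deterministic approximation of the whole Shapley vector, with a number of operations independent of the bin size. Above it, the two games can agree on every coalition within a factor $1-\delta$ and still disagree on a constant fraction of the payments.

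Our rate is tight on the scale $w_{\max}$. On the scale $v(N)$, which can be much smaller when a few agents are very dense, we locate the threshold but not the rate. For $M\ge M_0$, the worst-case relative error of $\psi$ lies between $\Omega(\gamma)$ and $O(\sqrt\gamma)$, and we leave its exact order open. We have also not treated the greedy games of [2]. Finally, it would be interesting to know which nondegeneracy conditions on the shadow prices restore the equivalence under several budgets.

## Appendix A. Missing Proofs from Section 4

*Proof (Lemma 2).* Take an optimum and fix its cell sums. The admissible vectors with these sums form a product of intervals and hypersimplices. Its vertices are 0-1 vectors, and each edge either changes one fluid coordinate or swaps two agents of a cell. The ends of an edge thus differ in weight by at most $s_k$.

If we also fix $l\cdot x$, then $w\cdot x$ is maximized at a vertex or on an edge of the product. This gives a basic optimum. Passing to the shorter end of the edge gives a 0-1 vector and loses at most $s_k$, which proves the last two bounds.

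Enlarging $S$ cannot lower the optimum, so $\nabla_if\ge0$. Suppose that a basic optimum uses an ordinary agent $i\in N_j$. Delete $i$, together with its fractional partner if it has one. The result is admissible, and we have removed a length of at most $s_j$ and a strictly smaller weight. Hence $\nabla_if\le s_j$. If $l\cdot x>\max\{c,1\}+\delta$, then some ordinary agent is used, and this deletion would improve the objective. ∎

*Proof (Lemma 3).* Lay the agents of $S$ end to end from 0, in decreasing order of density. Let $G$ contain those ending at or before $1-R$, and let $G'$ contain those starting at or after $1+R$. Thus $\xi_i=1$ on $G$ and $\xi_i=0$ on $G'$. Put all other agents of $S$ in $Z=Z(S,R)$. Their length is at most $2R+2\delta$.

Scan the ordinary agents of $G$ once from right to left, in stages $m=0,1,\dots$. Stage $m$ collects agents of length at most $s_m$ into a set $Z_m$ and skips longer ones. It ends as soon as $l(Z_m)\ge4s_m$. Scan $G'$ from left to right in the same way, obtaining sets $Z'_m$. Add all collected agents to $Z$, including those of an unfinished stage. They have total length at most $2\sum_m5s_m=20\delta$.

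Let $i\in G\setminus Z$ be fluid at level $k$. It was skipped at a stage later than $k$, so $Z_0,\dots,Z_k$ are complete and lie to its right. Suppose that $x_i<1$. Then $l\cdot x\ge c$, since otherwise we could raise $x_i$. Also $x$ vanishes on $Z_k$, since otherwise we could shift length from $Z_k$ to $i$. We prove the following by downward induction on $m=k,\dots,0$.

> No agent $q\in Z_m$ has $x_q=1$. Every number in $[0,2s_m]$ equals $l\cdot y$ for some $y\ge0$ supported on $Z_m\cup\dots\cup Z_k$ such that $x+y$ is admissible.

This statement implies that no agent $q$ to the right of $Z_m$ with $l_q\le2s_m$ has $x_q=1$. Such an agent could be replaced by a denser vector $y$ of exactly the same length.

The statement holds for $m=k$, because $Z_k$ is fluid and unused. Assume it for $m+1$. Agents of $Z_m$ have length at most $2s_{m+1}$, so none has $x_q=1$. At most two are fractional, so the unused ones have total length at least $2s_m$. To reach a given target, add these agents whole until at most $s_m$ remains, and fill the remainder by induction.

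The case $m=0$ shows that every agent with $x_q=1$ lies in $G\setminus Z_0$. Hence $l\cdot x\le(1-R)-4\delta+2\delta<c$, a contradiction.

Now let $i\in G'\setminus Z$ be fluid, and suppose that $x_i>0$. Then $l\cdot x\le c$, either by feasibility or because $\rho_i<1$. Also $x=1$ on $Z'_k$, since otherwise we could shift length from $i$ to $Z'_k$. Run the same induction with $x-y$ in place of $x+y$, exchanging 0 with 1 and left with right. It shows that no agent in $(S\setminus G')\cup Z'_0$ has $x_q=0$. Hence $l\cdot x\ge(1+R)+4\delta-2\delta>c$, again a contradiction. ∎

*Proof (Lemma 4).* Write $s=s_j$, $d=k-j$ and $m=\lceil20\cdot2^{d/2}/(ts)\rceil$. The required size bound is $|D_{jk}|\lesssim2^dm$. If $|N_j|\le m$, take $D_{jk}=N_j$.

Otherwise, let $H$ consist of the $m$ densest agents of $N_j$, and let $\lambda$ be the least density in $H$. At most $2/s$ agents of $N_j$ are dense, so $\lambda<1$. Split $N_j\setminus H$ into three *bands*, according to whether $\lambda-\rho_i$ lies in
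$$(0,s^{2/3}],\qquad(s^{2/3},s^{1/3}],\qquad\text{or}\qquad(s^{1/3},1].$$
Put $H$ into $D_{jk}$ and call it a *reserve*. If $d\ge1$, consider also each intersection of a cell with a band. If it has at most $2m$ agents, put them all into $D_{jk}$. Otherwise, put in its $m$ shortest and its $m$ longest agents as two further reserves. Then $|D_{jk}|\le7\cdot2^dm$, and there are at most $7\cdot2^d$ reserves.

Let $x$ be a basic optimum for $S$, and put $\Sigma=\sum_{i\in N_j\setminus D_{jk}}\nabla_if(S)$. By Lemma 2, $x$ uses at most $2(\max\{c,1\}+1)/s+2$ agents of $N_j$, and each term of $\Sigma$ is at most $s$. This proves the claim for $c>2$. For $c\le2$, it shows that at most $8/s$ agents of $N_j$ are used and that $\Sigma\le8$. We also have $l\cdot x\le3$.

By the Chernoff bound, every reserve has more than $10/s$ members in $S$, except with probability at most $7\cdot2^d\exp(-2^{d/2}/s)\lesssim\epsilon_{jk}$. It suffices to bound $\Sigma$ when this holds. Each reserve then contains an ordinary agent that is present and unused. If $d=0$, such an agent of $H$ is fluid, so no agent of $N_j\setminus H$ is used and $\Sigma=0$.

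Let $d\ge1$, and let $X=\{i\in N_j\setminus H:x_i=1\}$. We have $l(S\cap H)>5$, while the used agents of $H$ have total length at most $3-l(X)+2s$. So we can replace $X$ by unused agents of $H$ with total length in $(l(X)-s,\,l(X)]$. Optimality gives $w(X)\ge\lambda(l(X)-s)$, and hence
$$\sum_{i\in X}(\lambda-\rho_i)l_i\le s.$$
The parts of $X$ in the three bands therefore have lengths at most $3$, $s^{1/3}$ and $s^{2/3}$.

A used agent $i\in N_j\setminus D_{jk}$ has present, unused agents $i^-$ and $i^+$ in its cell and band, with $l_{i^-}\le l_i\le l_{i^+}$. We can remove $i$ in two ways.

- Moving $x_i$ to $i^-$ loses at most $s_k$. Hence $\Sigma\le8s_k/s=8\cdot2^{-d}$.
- Splitting $x_i$ between $i^-$ and $i^+$ so as to preserve length loses at most $l_i$ times the width of the band. Allowing for two fractional agents, $\Sigma\le5s^{2/3}+2s\le7s^{2/3}$.

Together these give $\Sigma\le8(2^{-d})^{1/4}(s^{2/3})^{3/4}=8\epsilon_{jk}$. ∎

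*Proof (Lemma 5).* If $i\notin S$, then $r_{ki}(S)=0$. Let $i\in S$ with $l_i\le s_k$, and put
$$\Delta(c)=\nabla_ib_k(S,c)-\xi_i(S)\big(w_i-b_k(S,c+l_i)+b_k(S,c)\big).$$
If an optimum for $(S,c+l_i)$ has $x_i=1$, then $b_k(S,c+l_i)=w_i+b_k(S-i,c)$. If moreover $\xi_i=1$, this gives $\Delta(c)=0$. Both conditions always hold for dense $i$. Likewise, $\Delta(c)=0$ if $\xi_i=0$ and an optimum for $(S,c)$ has $x_i=0$.

For ordinary $i$, we always have $|\Delta(c)|\le3l_i$. By Lemma 3, $\Delta(1+s_ky)=0$ unless $i\in Z(S,R_y)$, where $R_y=\delta(\lceil|y|\rceil+1)$. With $C$ the constant in (5), define
$$e_i(S)=3Cl_i\int\frac{\operatorname{Id}(i\in Z(S,R_y))}{(1+|y|)^4}\,dy+3l_i\operatorname{Id}(i\notin I_4,\ \xi_i(S)>0).$$

The convolution identity in (5) gives
$$\int\kappa_{l_i/s_k}(y)\big(b_k(S,1+s_ky+l_i)-b_k(S,1+s_ky)\big)\,dy=l_i\pi_k(S).$$
So if $i\in I_4$ or $\xi_i=0$, then $r_{ki}=\int\kappa_{z_i/s_k}(y)\Delta(1+s_ky)\,dy$, and the first term of $e_i$ bounds it. In the remaining case $i$ is ordinary and $z_i=0$. Then $|r_{ki}|\le3l_i$, which is the second term.

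The first terms sum to $O(\delta)$ by Lemma 3. The second terms sum to at most 6, and they vanish unless $I_4\ne N$ and $l(S\cap I_4)<1$. When $I_4\ne N$, the variable $l(S\cap I_4)$ has mean at least 3 and variance at most $4\delta$. This event therefore has probability at most $\delta$. ∎

*Proof (Lemma 7).* Let $Y=l(S\cap I_1)$. It has variance at most $\delta$ and mean at most 1, and its mean is at least $1-\delta$ unless $I_1=N$. We have
$$\sum_{i\in S\cap I_1}l_i(1-\xi_i)=(Y-1)^+,\qquad\sum_{i\notin I_1}l_i\xi_i\le(1-Y)^+\operatorname{Id}(I_1\ne N).\tag{12}$$
Both sums thus have expectation $O(\sqrt\delta)$.

*Agents outside $I_1$.* Since $\nabla_ib\ge0$, it suffices to bound $E_t[\nabla_iv]$. For $i\in N_j$, write $v=v_j+\sum_{k\ge j}(v_{k+1}-v_k)$. Applying (2) on $D_{jk}\cup D_{j,k+1}$ and Lemma 4 elsewhere gives
$$\sum_{i\in N_j}\big|E_t[\nabla_i(v_{k+1}-v_k)]\big|\lesssim\epsilon_{jk}/\sqrt{1-t}.$$
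These terms total $O(\sqrt{\delta/(1-t)})$. By Lemmas 2 and 3, $\nabla_iv_j\le2l_i\big(\xi_i+\operatorname{Id}(i\in Z(S,0))\big)$. By (12), the sum of this bound over all $i\notin I_1$ has expectation $O(\sqrt\delta)$.

*Agents in $A\cap I_1$.* Let $f=b-v\ge0$. Both $\nabla_ib$ and $\nabla_iv$ lie in $[0,w_i]$, so $|\nabla_if|\le l_i$. For $i\in N_j$, write $f=\min\{f,s_j\}+(f-s_j)^+$. By (2), the first part contributes $O(\sqrt{s_j/(1-t)})$ over $N_j\cap I_1$, and these bounds sum to $O(\sqrt{\delta/(1-t)})$.

For the second part, let $\mu_j(S)$ be the sum of $l_q\xi_q(S)$ over the agents $q$ that are fluid at level $j$. If $\mu_j(S)>22\delta$, then by Lemma 3 a basic optimum for $b_j(S,1)$ uses a fluid agent. That agent has density below 1, so the optimum buys no extra length. Hence
$$b(S)\le b_j(S,1)=v_j(S)\le v(S)+s_j.$$
Since $\mu_j(S-i)\ge\mu_j(S)-\delta$, the marginal contribution $\nabla_i\big((f-s_j)^+\big)(S)$ vanishes whenever $\mu_j(S)>23\delta$. In all cases its absolute value is at most $l_i\operatorname{Id}(i\in S)$.

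The sequence $\mu_j(S)$ is nonincreasing. Considering the first $j$ with $\mu_j(S)\le23\delta$ shows that the ordinary agents of all such classes together satisfy $\sum l_i\xi_i\le23\delta$. By (12), the second part therefore contributes at most $23\delta+(Y-1)^+$, whose expectation is $O(\sqrt\delta)$. ∎
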